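# A One-Point Proof of the Fat-Shattering Bound for Piece-Wise Linear Production Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guerrero, Aparicio and Valero-Carreras based their Data Envelopment Analysis-based Machines (DEAM) on a bound for the fat-shattering dimension of non-negative, concave, piece-wise linear functions. We prove this bound by comparing two functions at one point, with no auxiliary lemma. The same argument determines its exact range of validity. The original derivation tacitly requires a certain denominator to be positive, and without any such restriction the bound is false. Our proof covers every case in which the bound is true, and shows that these are exactly the cases in which the dimension is zero. We then give a second short argument that yields a sharp bound at smaller margins. Like the original, this bound depends neither on the number of inputs nor on the number of hyperplanes.

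**Keywords:** data envelopment analysis; PAC learning; fat-shattering dimension; piece-wise linear functions; structural risk minimization

**MSC:** 90C08; 68Q32

## 1. Introduction

A production frontier fitted to a sample is useful for inference only if it also describes units that were not observed. Statistical learning theory addresses this requirement by measuring the capacity of the class from which the frontier is selected. For real-valued functions, a standard measure is the fat-shattering dimension (Kearns and Schapire [1]). Upper bounds on it lead to Probably Approximately Correct (PAC) guarantees.

In Data Envelopment Analysis (DEA) (Charnes et al. [2] and Banker et al. [3]), the frontiers are monotone, concave and piece-wise linear. Guerrero et al. [4] stated a bound on the fat-shattering dimension of such functions as their main theorem (Theorem 3 in [4]), and used it to motivate the DEAM estimator. Their proof adapts the treatment of linear functions by Bartlett and Shawe-Taylor [5]. It splits a shattered set into two parts and estimates the distance between the two vector sums from both sides. The lower estimate takes up most of an appendix, and the upper estimate is a vector-balancing lemma from [5]. We know of no other proof of this theorem.

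Several authors have studied neighboring classes. Hush and Scovel [6] showed that regular simplices are extremal for linear classifiers with a margin. Gottlieb et al. [7] bounded the fat-shattering dimension of Lipschitz functions by observing that shattered points must be far apart. Attias and Kontorovich [8] treated aggregations of affine functions, including minima. Their estimates grow with the number of pieces, whereas the bound in [4] does not.

Our aim is to prove the theorem of [4] directly from the definitions. The contributions are the following:

(a) We prove the bound in a few lines, for every class and margin for which it is true. This includes the whole range covered by the original derivation.

(b) We show that the statement printed in [4], which places no condition on the sign of its denominator, fails in all remaining cases.

(c) We obtain a sharp bound, also independent of the numbers of inputs and hyperplanes, that applies to classes of positive dimension.

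Section 2 fixes the notation and the statement to be proved. Section 3 contains the new proof, and Section 4 develops item (c), on which that proof does not rely. Sections 5 and 6 give a discussion and the conclusions.

## 2. Background

Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, $x^{(i)}$ is the $i$-th coordinate of $\boldsymbol{x}$, and $\boldsymbol{e}_i$ is the $i$-th unit vector.

### 2.1. The Fat-Shattering Dimension

**Definition 1 (fat-shattering dimension).** *Let $F$ be a class of real functions on $X$ and let $\gamma>0$. Points $\boldsymbol{x}_1,\dots,\boldsymbol{x}_d\in X$ are $\gamma$-shattered by $F$, with witnesses $t_1,\dots,t_d\in\mathbb{R}$, if for each $N\subseteq\{1,\dots,d\}$ some $f\in F$ satisfies*

$$f(\boldsymbol{x}_i)\le t_i-\gamma\quad(i\in N),\qquad f(\boldsymbol{x}_i)\ge t_i+\gamma\quad(i\notin N).$$

*The supremum of the sizes of the $\gamma$-shattered sets is $fat_F(\gamma)$. It is zero when no point is $\gamma$-shattered.*

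### 2.2. Piece-Wise Linear Hypotheses

Let $X=\{\boldsymbol{x}\in\mathbb{R}^m:\|\boldsymbol{x}\|\le r\}$ with $r>0$. This radius is denoted by both $R$ and $r$ in [4]. A *hypothesis* is a function, given together with its coefficients, of the form

$$f(\boldsymbol{x})=\min_{1\le p\le n}\,(\boldsymbol{a}_p\cdot\boldsymbol{x}+c_p),\qquad \boldsymbol{a}_p\in\mathbb{R}^m_+,\quad c_p\in\mathbb{R},\qquad f\ge0\text{ on }X.\tag{1}$$

Pieces may be repeated. In the notation of [4], $\boldsymbol{a}_p=\boldsymbol{w}_p/\delta_p$ and $c_p=\beta_p/\delta_p$, and the non-negativity and the minimum are conditions (8) and (9) of that paper. Its main theorem asserts that

$$fat_F(\gamma)\le\left(\frac{r}{\dfrac{\min_p\{\gamma-c_p\}}{\max_p\|\boldsymbol{a}_p\|}-2r}\right)^2.\tag{2}$$

The left side of (2) concerns a class, while the right side contains coefficients. As with the usual bound for linear functions, we let the extrema range over the class. Remark 1 treats the alternative in which they refer to one shattering hypothesis.

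Accordingly, let $F$ be any class of hypotheses, and let $W>0$ and $B\in\mathbb{R}$ satisfy

$$\|\boldsymbol{a}_p\|\le W,\qquad c_p\le B\qquad\text{for every piece of every }f\in F.\tag{3}$$

The inequality to be studied is

$$fat_F(\gamma)\le\left(\frac r\Delta\right)^2,\qquad\text{where }\Delta=\frac{\gamma-B}{W}-2r.\tag{4}$$

It coincides with (2) when $W$ and $B$ are the least constants in (3). Whenever we refer to (4), we assume $\Delta\ne0$, so that it is defined. We write $F_{m,n}(W,B)$ for the class of all hypotheses satisfying (3).

## 3. A One-Point Proof of the Bound

The idea is that a class cannot shatter even one point unless its values at that point span an interval of length $2\gamma$. This elementary fact decides (4) completely.

**Theorem 1.** *Let $F$ be a class of hypotheses satisfying (3), and let $\gamma>0$. If $\Delta>0$, or if $2\gamma>Wr+B$, then $fat_F(\gamma)=0$ and (4) holds. In general, (4) holds if and only if $fat_F(\gamma)=0$.*

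**Proof.** If $fat_F(\gamma)=0$, then (4) holds because its right side is a square. Otherwise, some point $\boldsymbol{x}\in X$ is $\gamma$-shattered, so $f(\boldsymbol{x})-g(\boldsymbol{x})\ge2\gamma$ for some $f,g\in F$. Since $g(\boldsymbol{x})\ge0$, the Cauchy–Schwarz inequality applied to any piece of $f$ gives

$$2\gamma\le f(\boldsymbol{x})\le Wr+B.\tag{5}$$

Hence $\gamma-B<Wr$, that is, $\Delta<-r$. Thus neither of the two conditions in the statement holds, and $(r/\Delta)^2<1\le fat_F(\gamma)$. □

This completes the proof of the bound. It applies unchanged if $X$ is replaced by any subset of the ball, such as its non-negative part.

The second case of the proof does occur, so some restriction on (2) is unavoidable.

**Example 1.** Let $m=n=r=\gamma=1$ and $F=\{x\mapsto x+1,\ x\mapsto x+3\}$. The point $0$ is $1$-shattered with witness $2$. However, $W=1$ and $B=3$ give $\Delta=-4$, and (2) would read $1\le1/16$.

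For the full class, the range of validity is explicit. Non-negativity on the ball forces $c_p\ge r\|\boldsymbol{a}_p\|$, so the least constants in (3) always satisfy the assumption $B\ge Wr$ made below.

**Corollary 1.** *Let $B\ge Wr$ and $F=F_{m,n}(W,B)$. Then $fat_F(\gamma)=0$ if and only if $2\gamma>Wr+B$. Consequently, (4) holds exactly for these margins.*

**Proof.** Theorem 1 gives sufficiency. The hypotheses $0$ and $Wx^{(1)}+B$ belong to $F$ and differ by $Wr+B$ at $r\boldsymbol{e}_1$. They therefore shatter this point when $2\gamma\le Wr+B$. □

**Remark 1.** In the appendix of [4], the extrema are taken over the pieces of one hypothesis $f$. This hypothesis lies above the witnesses on whichever part of a non-empty shattered set has the larger sum of witnesses. All witnesses are at least $\gamma$, by non-negativity, so that part contains a point $\boldsymbol{x}$, and $f(\boldsymbol{x})\ge2\gamma$. Now (5) uses the coefficients of $f$ alone. Hence $\Delta<-r$ also when $W$ and $B$ are computed from this single hypothesis, and the conclusion is the same under this reading of (2).

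## 4. A Sharp Bound at Smaller Margins

By Theorem 1, inequality (4) never applies to a class that shatters a point. A bound that does apply follows from comparing points in pairs. We combine the separation idea used by Gottlieb et al. [7] with the classical sum-of-squares argument for the simplex bound in sphere packing (see Rankin [9]). Concavity and monotonicity improve the separation $2\gamma/W$ of general $W$-Lipschitz functions by a factor of $\sqrt2$.

**Theorem 2.** *Let $F$ be a class of hypotheses whose slopes have norm at most $W$, with no upper bound required on the intercepts. If $2\gamma>Wr$, then*

$$fat_F(\gamma)\le\frac{4\gamma^2}{4\gamma^2-W^2r^2}.\tag{6}$$

**Proof.** See Appendix A. □

Neither the value of this bound nor its range of margins can be improved in general.

**Proposition 1.** *If $B\ge2Wr$, then*

$$\sup_{m,n\ge1}fat_{F_{m,n}(W,B)}(\gamma)=\begin{cases}0,&2\gamma>Wr+B,\\[4pt]\left\lfloor\dfrac{4\gamma^2}{4\gamma^2-W^2r^2}\right\rfloor,&Wr<2\gamma\le Wr+B,\\[10pt]\infty,&2\gamma\le Wr.\end{cases}\tag{7}$$

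**Proof.** See Appendix A. □

## 5. Discussion

For a non-empty shattered set $S$, the argument in [4] produces a subset $S_0$ with

$$|S|\,\Delta\le\Big\|\sum_{\boldsymbol{x}\in S_0}\boldsymbol{x}-\sum_{\boldsymbol{x}\in S\setminus S_0}\boldsymbol{x}\Big\|\le\sqrt{|S|}\,r.$$

These two inequalities are Lemmas 3 and 2 of that paper, respectively. The passage to $|S|\le(r/\Delta)^2$ requires $\Delta>0$. Our proof dispenses with both lemmas, the partition of $S$ and the case analysis on the witnesses. It also explains why they are unnecessary: by (5), the left side above is always negative.

The results affect the theoretical motivation of DEAM, since (2) cannot control the capacity of a class of positive dimension. They do not affect the definition of the estimator, its convexity and free disposability, or the simulations in [4]. Moreover, (6) increases with $W$, which is consistent with the penalty that DEAM places on the largest slope.

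Theorem 2 is limited to $2\gamma>Wr$. By Proposition 1, a general bound at smaller margins must involve $m$ or $n$. One is available from Theorem 3 of Attias and Kontorovich [8]. After rescaling the ball, and with $K=\max\{Wr,B\}$, it gives

$$fat_F(\gamma)\le C\,n\max\{1,\log n\}\,\frac{K^2}{\gamma^2},\qquad0<\gamma<K,$$

for a universal constant $C$. None of our proofs uses this result.

## 6. Conclusions and Future Work

The fat-shattering bound behind DEAM follows from the inequalities $0\le f\le Wr+B$ at a single point, and it is valid exactly when the dimension vanishes. Comparing two points at a time gives the sharp bound (6), which reaches classes of positive dimension.

The configurations proving Proposition 1 use the whole ball, as the theorem in [4] allows. It would be useful to find the analogue of (7) for non-negative inputs, where Theorems 1 and 2 remain valid but the second need not be sharp. Another question is the exact value in (7) when $Wr\le B<2Wr$.

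## Appendix A

**Proof of Theorem 2.** Let $\boldsymbol{x}_1,\dots,\boldsymbol{x}_d$ be $\gamma$-shattered with witnesses $t_1,\dots,t_d$, and fix $i\ne j$. Choose $f\in F$ with $f(\boldsymbol{x}_i)\le t_i-\gamma$ and $f(\boldsymbol{x}_j)\ge t_j+\gamma$. Let $\boldsymbol{a}$ be the slope of a piece attaining the minimum in (1) at $\boldsymbol{x}_i$. The value of this piece at $\boldsymbol{x}_j$ is at least $f(\boldsymbol{x}_j)$, so

$$\boldsymbol{a}\cdot(\boldsymbol{x}_j-\boldsymbol{x}_i)\ge t_j-t_i+2\gamma.$$

Exchanging $i$ and $j$ gives a slope $\boldsymbol{a}'$ with $\boldsymbol{a}'\cdot(\boldsymbol{x}_i-\boldsymbol{x}_j)\ge t_i-t_j+2\gamma$. Adding the two inequalities, we obtain

$$(\boldsymbol{a}-\boldsymbol{a}')\cdot(\boldsymbol{x}_j-\boldsymbol{x}_i)\ge4\gamma.$$

Both slopes lie in $\mathbb{R}^m_+$, so $\boldsymbol{a}\cdot\boldsymbol{a}'\ge0$ and $\|\boldsymbol{a}-\boldsymbol{a}'\|^2\le2W^2$. By the Cauchy–Schwarz inequality, $\|\boldsymbol{x}_i-\boldsymbol{x}_j\|^2\ge8\gamma^2/W^2$. Summing over all pairs gives

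$$\frac{4\gamma^2d(d-1)}{W^2}\le\sum_{i<j}\|\boldsymbol{x}_i-\boldsymbol{x}_j\|^2=d\sum_i\|\boldsymbol{x}_i\|^2-\Big\|\sum_i\boldsymbol{x}_i\Big\|^2\le d^2r^2.$$

Therefore,

$$4\gamma^2(d-1)\le d\,W^2r^2.\tag{A1}$$

For $2\gamma>Wr$, this is equivalent to $d\le4\gamma^2/(4\gamma^2-W^2r^2)$. □

**Proof of Proposition 1.** The upper bounds are Theorems 1 and 2. By Corollary 1, one point is shattered whenever $2\gamma\le Wr+B$. When $2\gamma\le Wr$, every $d$ satisfies (A1). It therefore suffices to shatter $d$ points for each integer $d\ge2$ satisfying (A1).

Take $m=n=d$ and $\boldsymbol{u}=(1/d,\dots,1/d)$, and define

$$\boldsymbol{x}_i=\frac{2\gamma}{W}(\boldsymbol{u}-\boldsymbol{e}_i),\qquad h_i(\boldsymbol{x})=Wx^{(i)}+Wr,\qquad H=Wr+\frac{2\gamma}{d}.$$

By (A1), $\|\boldsymbol{x}_i\|^2=4\gamma^2(1-1/d)/W^2\le r^2$, so $\boldsymbol{x}_i\in X$. Each $h_i$ is non-negative on $X$ and satisfies (3). Moreover,

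$$h_i(\boldsymbol{x}_i)=H-2\gamma,\qquad h_i(\boldsymbol{x}_j)=H\quad(j\ne i).$$

Since $d\ge2$, (A1) also gives $\gamma\le Wr$, and hence $0<H\le2Wr\le B$.

For non-empty $N\subseteq\{1,\dots,d\}$, let $f_N=\min_{i\in N}h_i$, and let $f_\emptyset$ be the constant $H$. All these functions belong to $F_{d,d}(W,B)$. The value $f_N(\boldsymbol{x}_j)$ is $H-2\gamma$ for $j\in N$ and $H$ otherwise. Thus the points are $\gamma$-shattered with the common witness $H-\gamma$. □

## References

1. Kearns, M.J.; Schapire, R.E. Efficient distribution-free learning of probabilistic concepts. *J. Comput. Syst. Sci.* **1994**, *48*, 464–497.
2. Charnes, A.; Cooper, W.W.; Rhodes, E. Measuring the efficiency of decision making units. *Eur. J. Oper. Res.* **1978**, *2*, 429–444.
3. Banker, R.D.; Charnes, A.; Cooper, W.W. Some models for estimating technical and scale inefficiencies in data envelopment analysis. *Manag. Sci.* **1984**, *30*, 1078–1092.
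4. Guerrero, N.M.; Aparicio, J.; Valero-Carreras, D. Combining Data Envelopment Analysis and Machine Learning. *Mathematics* **2022**, *10*, 909.
5. Bartlett, P.; Shawe-Taylor, J. Generalization performance of support vector machines and other pattern classifiers. In *Advances in Kernel Methods: Support Vector Learning*; MIT Press: Cambridge, MA, USA, 1999; pp. 43–54.
6. Hush, D.; Scovel, C. On the VC dimension of bounded margin classifiers. *Mach. Learn.* **2001**, *45*, 33–44.
7. Gottlieb, L.-A.; Kontorovich, A.; Krauthgamer, R. Efficient classification for metric data. *IEEE Trans. Inf. Theory* **2014**, *60*, 5750–5759; arXiv:1306.2547.
8. Attias, I.; Kontorovich, A. Fat-shattering dimension of $k$-fold aggregations. *J. Mach. Learn. Res.* **2024**, *25*; arXiv:2110.04763.
9. Rankin, R.A. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* **1955**, *2*, 139–144.
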